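\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\id}{\mathrm{id}}

\begin{document}

\title{The Cost of Making a Stable System Passive:\\
Polynomial up to Dimension Three, Exponential from Dimension Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gladyshev's martingale proof of the convergence of stochastic approximation requires a passive mean field, for which the squared Euclidean norm is a Lyapunov function. Vidyasagar replaced the squared norm by any Lyapunov function with quadratic bounds and a bounded Hessian. For linear systems the two hypotheses differ only by a change of basis. We ask how much the coordinates must be distorted to make a nonlinear system passive, given a Lyapunov function of condition number $\kappa$. In dimensions two and three, distortion $\kappa^{C}$ always suffices. In every dimension $d\ge4$, distortion $\exp(\kappa^{\epsilon})$ can be necessary, for some $\epsilon=\epsilon(d)>0$, even if one is free to abandon the given Lyapunov function. We also study smooth changes of coordinates that preserve all of Vidyasagar's assumptions. These can make every system in his exponentially stable class passive when $d\ne5$. When $d=5$, they can do so if and only if every diffeomorphism of the four-sphere has finite order up to isotopy.
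\end{abstract}

\section{Introduction}

The stochastic approximation (SA) algorithm of Robbins and Monro \cite{RM} looks for a zero of $f:\R^d\to\R^d$ through the recursion
\begin{equation}\label{eq:SA}
\theta_{t+1}=\theta_t+\alpha_t\bigl(f(\theta_t)+\xi_{t+1}\bigr),
\end{equation}
where $\alpha_t>0$ is a step size and $\xi_{t+1}$ is a measurement error. We place the desired zero at the origin.

Gladyshev \cite{Gl} proved boundedness and convergence of the iterates when $f$ is \emph{passive}, meaning that $\langle\theta,f(\theta)\rangle$ is negative away from the origin. Borkar and Meyn \cite{BM} treated other fields by the ODE method. Vidyasagar \cite{Vid} extended the martingale argument itself: he used a Lyapunov function $V$ with a bounded Hessian in place of $|\theta|^2$, and proved that such a function exists for a class of globally exponentially stable systems.

One example in \cite{Vid} that escapes Gladyshev's theorem is a linear system with $V(\theta)=\theta^\top Q\theta$. That system is passive in the coordinates $y=Q^{1/2}\theta$, and the change of coordinates is better conditioned than $V$. This raises a question. \emph{Is every system with such a Lyapunov function a passive system in disguise, and how large a distortion is needed to remove the disguise?}

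Without metric control, much is known. Gr\"une, Sontag and Wirth \cite{GSW} turned a Lyapunov function into the squared norm by a homeomorphism, outside exceptional dimensions. Kvalheim and Sontag \cite{KS} completed this result and related dimension five to the smooth Poincar\'e conjecture; see also \cite{Jo,Kv}. Boumal, Criscitiello and Rebjock \cite{BCR} showed that a smooth Polyak--\L ojasiewicz function with one critical point is, up to a constant, the squared norm of a diffeomorphism. Sontag \cite{So} weakened their hypothesis. These normal forms come with no global Lipschitz bounds. Such bounds matter for SA, because the assumptions on the growth of $f$ and of the noise are not preserved by arbitrary diffeomorphisms.

We show that the least distortion grows polynomially with the condition number of $V$ exactly when $d\le3$ (Theorems \ref{thm:low} and \ref{thm:high}). Thus, from dimension four on, the Lyapunov criterion of \cite{Vid} can be exponentially more economical than any reduction to passivity by a change of coordinates. Theorem \ref{thm:smooth} determines when a reduction exists that also preserves the second-derivative assumption of \cite{Vid}.

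Section \ref{sec:main} states and discusses the results, and Section \ref{sec:proofs} proves them. Section \ref{sec:ex} gives examples, and Section \ref{sec:conc} lists what remains open.

\section{Statements of Main Results}\label{sec:main}

\subsection{List of Assumptions}

Throughout, $d\ge2$, $f(0)=0$, and $|\cdot|$ is the Euclidean norm. Smooth means $C^\infty$. We write $s(t,\theta)$ for the flow of $f$, and $\dot V=\langle\nabla V,f\rangle$. The labels (F) and (N) follow \cite{Vid}.
\begin{itemize}
\item[(F2)] $f$ has a global Lipschitz constant $L$.
\item[(F2$'$)] $f$ is $C^2$ and satisfies (F2).
\item[(F3)] $|s(t,\theta)|\le\mu e^{-\gamma t}|\theta|$ for all $t\ge0$ and all $\theta$, where $\mu\ge1$ and $\gamma>0$.
\item[(F4)] $|\theta|\,\|\nabla^2f_i(\theta)\|\le K$ for all $i$ and $\theta$.
\item[(V)] There are a $C^2$ function $V$ with $V(0)=0$ and constants $a,c,M>0$ such that, for all $\theta$,
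\[
V(\theta)\ge a|\theta|^2,\qquad \|\nabla^2V(\theta)\|\le2M,\qquad \dot V(\theta)\le-c|\theta|^2 .
\]
\item[(N1)] $E(\xi_{t+1}\mid\mathcal F_t)=0$, where $\mathcal F_t$ is the history up to time $t$.
\item[(N2)] $E(|\xi_{t+1}|^2\mid\mathcal F_t)\le\sigma^2(1+|\theta_t|^2)$.
\end{itemize}
Assumption (V) implies $V(\theta)\le M|\theta|^2$. Under (F2) and (V), the \emph{condition number} is
\[
\kappa:=\max\{2,\ M/a,\ 2LM/c\}.
\]
It does not change when $f$ or $V$ is multiplied by a positive constant.

\subsection{Restatement of the Theorems of Gladyshev and Vidyasagar}

These two results are recalled for comparison.

\begin{theorem}[\cite{Gl}]\label{thm:Gl}
Assume (N1) and (N2). Suppose that $|f(\theta)|/|\theta|$ is bounded and that $\langle\theta,f(\theta)\rangle$ has a negative supremum on every compact subset of $\R^d\setminus\{0\}$. If $\sum\alpha_t^2<\infty$, then $\{\theta_t\}$ is almost surely bounded. If also $\sum\alpha_t=\infty$, then $\theta_t\to0$ almost surely.
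\end{theorem}

\begin{theorem}[\cite{Vid}]
The conclusions of Theorem \ref{thm:Gl} hold under (F2), (V), (N1) and (N2). Moreover, (F2$'$), (F3) and (F4) imply (V).
\end{theorem}

\subsection{Preliminaries}

\begin{definition}
A bi-Lipschitz homeomorphism $H$ of $\R^d$ with $H(0)=0$ is \textbf{passifying} for $f$ if $t\mapsto|H(s(t,\theta))|$ is nonincreasing for every $\theta$. Its \textbf{distortion} is $\Lip(H)\Lip(H^{-1})$. Let $\D(f)$ be the infimum of the distortions of passifying maps. Let $\D_d(\kappa)$ be the supremum of $\D(f)$ over all $f$ on $\R^d$ that satisfy (F2) and (V) with condition number at most $\kappa$.
\end{definition}

If $H$ is a diffeomorphism, the field in the new coordinates is
\begin{equation}\label{eq:g}
g(y)=DH(\theta)f(\theta),\qquad y=H(\theta),
\end{equation}
and the monotonicity condition reads $\langle y,g(y)\rangle\le0$. So every bi-Lipschitz diffeomorphism that fixes the origin and brings $f$ into Gladyshev's class is passifying.

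\begin{definition}
A smooth bi-Lipschitz diffeomorphism $H$ of $\R^d$ with $H(0)=0$ is \textbf{admissible} if $(1+|\theta|)^{j-1}\|D^jH(\theta)\|$ is bounded for each $j\ge1$.
\end{definition}

The case $j=2$ is (F4) applied to $H$. By the chain rule, $H^{-1}$ is then admissible, and $g$ inherits each of (F2), (F2$'$) and (F3) from $f$, as well as the pair (F2$'$), (F4).

We use two groups of known results.

\begin{theorem}[\cite{FPP}]\label{thm:grid}
The graph of a simplicial two-sphere with $v$ vertices has a straight-line plane drawing without crossings, with vertices in $\{0,\dots,2v\}^2$. The bounded regions of the drawing correspond to all the triangles but one.
\end{theorem}

Let $\G_m$ be the group of smooth isotopy classes of orientation-preserving diffeomorphisms of $S^m$. It is abelian, since any two classes have representatives supported in disjoint discs.

\begin{theorem}[\cite{Ce68,Ce70,KM,Sm59,Sm62}]\label{thm:top}
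The group $\G_m$ is finite for $m\ne4$. For every orientation-preserving diffeomorphism $\phi$ of $S^4$, there is a diffeomorphism of $S^4\times[0,1]$ that equals the identity near $S^4\times\{0\}$ and $\phi\times\id$ near $S^4\times\{1\}$.
\end{theorem}

The second assertion is the vanishing of the group of twisted five-spheres.

\subsection{Theorem Statements}

\begin{theorem}\label{thm:low}
There is an absolute constant $C$ with the following property. Let $d\in\{2,3\}$, and suppose (F2) and (V) hold with condition number $\kappa$. Then $V=|H|^2$ for a bi-Lipschitz homeomorphism $H$ of $\R^d$ with distortion at most $\kappa^C$. In particular, $\D_d(\kappa)\le\kappa^C$.
\end{theorem}

\begin{theorem}\label{thm:high}
For each $d\ge4$ there is a constant $C_d$ such that, for every integer $n\ge2$, there are a smooth field $f$ and a smooth function $V$ on $\R^d$ with the following properties.
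\begin{enumerate}
\item $f(\theta)=-\theta$ outside the shell $\{1/2<|\theta|<2\}$.
\item $|\theta|^2\le V(\theta)\le3|\theta|^2$ and $\dot V=-2V$. Hence (F3) holds with $\mu=2$ and $\gamma=1$.
\item (F2$'$), (F4) and (V) hold with $L,K,M\le n^{C_d}$.
\item Every passifying map for $f$ has distortion at least $2^{n/2}/C_d$.
\end{enumerate}
Consequently, there is $\epsilon_d>0$ such that $\D_d(\kappa)\ge\exp(\kappa^{\epsilon_d})$ for all large $\kappa$.
\end{theorem}

\begin{theorem}\label{thm:smooth}
\leavevmode
\begin{enumerate}
\item Suppose that $d\ne5$, or that $d=5$ and every element of $\G_4$ has finite order. Let $f$ satisfy (F2) and (F3) and be differentiable at the origin. Then for every $\lambda\in(0,\gamma)$ there is an admissible $H$ for which the field \eqref{eq:g} satisfies $\langle y,g(y)\rangle\le-\lambda|y|^2$ for all $y$.
\item If $\G_4$ has an element of infinite order, then some smooth field on $\R^5$ satisfies (F2$'$), (F3) and (F4) and has no admissible passifying map.
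\end{enumerate}
\end{theorem}

\subsection{Discussion of the Theorems}

\subsubsection{Theorem \ref{thm:low}}

The constructions in \cite{GSW,KS,BCR} parametrize one level set and transport the parametrization along a flow. Distortion can then accumulate from one scale to the next. We instead parametrize afresh at every scale, and join successive choices by Alexander's trick \cite{Al}. The restriction $d\le3$ enters only in parametrizing a single level set, where planar graph drawing is available. The map $H$ is not asserted to be differentiable everywhere.

\subsubsection{Theorem \ref{thm:high}}

The proof has two parts. First, a sublevel set of $V$ is made to contain a short loop that bounds only discs of exponential area. For this we use the doubling map of Smale's solenoid \cite{Sm67}. Exponential filling caused by repeated doubling is familiar from Baumslag--Solitar groups \cite{Ge}. Nabutovsky \cite{Na} found far more complicated embedded spheres in higher dimensions; here the sphere must also be a level set of a well-conditioned Lyapunov function.

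Second, $f$ is chosen so that \emph{every} Lipschitz function that is nonincreasing along its flow nearly respects a level set of $V$. This is needed because a passifying map does not have to satisfy $|H|^2=V$. It rests on the known principle that such a function can increase only slightly along a chain of orbits with a small total jump; see \cite{FP}.

Theorems \ref{thm:low} and \ref{thm:high} also give a polynomial/exponential dichotomy for writing a Polyak--\L ojasiewicz function with a bounded Hessian and one minimizer as $|H|^2$. For the upper bound, take $f=-\nabla V$. For the lower bound, note that any bi-Lipschitz $H$ with $|H|^2=V$ is passifying.

\subsubsection{Theorem \ref{thm:smooth}}

Admissible maps transform the algorithm as well as the ODE. They satisfy
\[
|H(\theta+h)-H(\theta)-DH(\theta)h|\le C|h|^2/(1+|\theta|),
\]
by Taylor's theorem if $|h|\le(1+|\theta|)/2$, and by the Lipschitz bound otherwise. So under (F2), (N1) and (N2), the process $y_t=H(\theta_t)$ obeys
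\[
y_{t+1}=y_t+\alpha_t\bigl(g(y_t)+DH(\theta_t)\xi_{t+1}\bigr)+r_{t+1},\qquad
E(|r_{t+1}|\mid\mathcal F_t)\le C'\alpha_t^2(1+|y_t|).
\]
The new noise again satisfies (N1) and (N2). For $d\ne5$, the recursions covered by (F2$'$), (F3) and (F4) are therefore Gladyshev's recursions in other coordinates, up to a second-order remainder.

The obstruction in dimension five differs from the one in \cite{KS}. All our level sets are standard spheres, and the difficulty is the twisting that builds up between them.

\section{Proofs of the Theorems}\label{sec:proofs}

\subsection{Conventions}

Put $m=d-1$. Fix a smooth nondecreasing function $\chi$ that equals $0$ on $(-\infty,1/3]$ and $1$ on $[2/3,\infty)$. Lipschitz constants on hypersurfaces and shells refer to path metrics. For a function $u$ on $\R^d\setminus\{0\}$, write
\[
u_t(x)=u(e^tx)-t,\qquad \Sigma_t=\{u_t=0\}.
\]
Fix a smooth probability density $\varrho$ supported in the unit ball. For $0<\epsilon<1/2$ put
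\[
(S_\epsilon u)(\theta)=\int u(\theta+\epsilon|\theta|w)\varrho(w)\,dw .
\]
If $u$ is locally Lipschitz and $|\theta||\nabla u|\le A$ almost everywhere, then $S_\epsilon u$ is smooth and
\begin{equation}\label{eq:moll}
|S_\epsilon u-u|\le2A\epsilon,\qquad |\theta|^j\|D^jS_\epsilon u\|\le C_jA\epsilon^{-j}\quad(j\ge1).
\end{equation}
For the second bound, subtract from $u$ its value at the point in question, substitute $\theta'=\theta+\epsilon|\theta|w$, and differentiate the kernel.

In the next two proofs there is a parameter $n\ge2$, which is $\kappa$ in the first proof. The letter $P$ denotes a quantity $n^C$, where $C$ depends only on $d$ and on the order of any derivative involved. The exponent may change between occurrences. ``Choose $r=1/P$'' means that it is taken large enough for the stated purpose.

A smooth map is \emph{tame} if it and its derivatives of each fixed order are bounded by $P$. Tameness is preserved by sums, products and compositions. It is preserved by quotients and inverses when the denominator, or the least singular value of the differential, is at least $1/P$.

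Let $\Sigma$ be a compact level set of $u$ in a ball of radius $P$. Suppose $u$ is tame and $|\nabla u|\ge1/P$ within distance $1/P$ of $\Sigma$. The implicit function theorem and Gronwall's inequality give the following.
\begin{itemize}
\item[(T1)] Within distance $1/P$ of each of its points, $\Sigma$ is a tame graph of slope at most $1/10$ over its tangent plane. We use these graphs as charts. For $r=1/P$, at most $P$ chart balls of radius $r$ cover $\Sigma$.
\item[(T2)] The nearest-point projection onto $\Sigma$ is defined and tame on a $1/P$-neighborhood.
\item[(T3)] The flow $\Phi$ of $Z=\nabla u/|\nabla u|^2$ satisfies $u\circ\Phi_\tau=u+\tau$. For $\delta=1/P$, the map $(p,\tau)\mapsto\Phi_\tau(p)$ is a tame embedding of $\Sigma\times[-\delta,\delta]$ with tame inverse.
\end{itemize}

\subsection{Proof of Theorem \ref{thm:low}}

\begin{lemma}\label{lem:param}
Let $\Sigma$ be as above and homeomorphic to $S^m$, where $m\in\{1,2\}$. There is a $P$-bi-Lipschitz homeomorphism $h:\Sigma\to S^m$ that is smooth, with second derivatives bounded by $P$, outside a closed set $E$. If $m=1$, then $E$ is empty. If $m=2$, then $E$ is a union of at most $P$ arcs of length at most $P$.
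\end{lemma}

\begin{proof}
If $m=1$, the length of $\Sigma$ lies between $1/P$ and $P$ by (T1), and we use normalized arc length. Now let $m=2$ and $\Sigma=\{u=0\}$.

Let $\nu=\nabla u/|\nabla u|$, and let $\pi$ be the nearest-point projection. Choose $r=1/P$ so that the following hold on the tube $N=\{p+\tau\nu(p):p\in\Sigma,\ |\tau|\le r\}$: the map $\pi$ is tame, $D\pi(x)$ is within $1/10$ of the orthogonal projection onto $T_{\pi x}\Sigma$, and $|\nabla u(x)-\nabla u(\pi x)|\le|\nabla u(\pi x)|/20$.

Take a cubic grid of side $\epsilon$, and divide each cube into six tetrahedra in the standard way. Let $\hat u$ be the piecewise affine interpolant of $u$ on the tetrahedra that meet $N$. Its values and gradients differ from those of $u$ by at most $P\epsilon$, with $P$ independent of $\epsilon$. Choose $\epsilon=1/P$, less than $r/4$, so that
\begin{equation}\label{eq:PL}
|\nabla\hat u(x)-\nabla u(\pi x)|\le\tfrac1{10}|\nabla u(\pi x)|\ \text{ on }N,\qquad
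\pm\hat u(p\pm\tau\nu(p))>\epsilon\ \text{ for }\tfrac r2\le\tau\le r .
\end{equation}
At most $P$ grid vertices are involved. Hence some $b\in[0,\epsilon]$ is at distance at least $1/P$ from all the vertex values of $\hat u$.

Put $\hat\Sigma=\{x\in N:\hat u(x)=b\}$. Every tetrahedron that meets $\hat\Sigma$ lies in $N$, so $\hat\Sigma$ is a union of triangular and quadrilateral sections of tetrahedra. By \eqref{eq:PL}, $\hat u$ increases strictly along each normal segment and crosses $b$ there. Thus $\pi:\hat\Sigma\to\Sigma$ is a homeomorphism. On each face, its differential has singular values in $[1/2,2]$.

Cut each quadrilateral along a diagonal. We claim that every resulting triangle has area at least $1/P$. Each of its vertices lies on an edge of a tetrahedron, with both barycentric coordinates at least $\eta=1/P$, by the choice of $b$. The three edges concerned join vertices with $\hat u<b$ to vertices with $\hat u>b$. They therefore contain no cycle, and form a spanning tree of the tetrahedron. Root this tree, and match each edge with its endpoint farther from the root. This exhibits a triangular $3\times3$ submatrix, with diagonal entries at least $\eta$, in the $3\times4$ matrix of barycentric coordinates. The rows have norm at most one, so the triangle has area at least a constant times $\eta^3\epsilon^2$.

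Thus $\hat\Sigma$ is a simplicial sphere with at most $P$ triangles, each of diameter at most $P$ and area at least $1/P$. By Theorem \ref{thm:grid}, all its triangles but one can be mapped affinely onto lattice triangles that tile a plane triangle of diameter at most $P$. Map the remaining one affinely onto a second copy of this plane triangle. A lattice triangle has area at least $1/2$, so all these affine maps are $P$-bi-Lipschitz.

Now send the plane triangle affinely to a fixed equilateral triangle. Lift its two copies to the upper and lower halves of the boundary of a fixed convex bipyramid, and project radially onto $S^2$. Composing with $(\pi|_{\hat\Sigma})^{-1}$ gives $h$. It is locally a composition of tame maps, except on the arcs that come from the edges of $\hat\Sigma$ and of the bipyramid. These arcs form $E$.
\end{proof}

Call a homeomorphism $\phi$ of $S^m$ \emph{deformable} if there are $P$-bi-Lipschitz homeomorphisms $\phi_\tau$, $0\le\tau\le1$, with $\phi_0=\id$ and $\phi_1=\phi$, such that $\tau\mapsto\phi_\tau(p)$ is $P$-Lipschitz for every $p$. Then $(p,\tau)\mapsto(\phi_\tau(p),\tau)$ is $P$-bi-Lipschitz. The inverse of a deformable map, and the product of two, are deformable.

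\begin{lemma}\label{lem:alex}
Let $\phi$ be an orientation-preserving $P$-bi-Lipschitz homeomorphism of $S^m$. If $\phi$ is smooth with second derivatives bounded by $P$ on some ball of radius $1/P$, then $\phi$ is deformable.
\end{lemma}

\begin{proof}
Rotations are deformable, so we may assume that $\phi$ fixes the center of the ball. Take a stereographic coordinate $w$ that vanishes there. By polar decomposition and another rotation, we may assume that $A=D\phi(0)$ is positive definite. Its eigenvalues lie in $[1/P,P]$. The chordal metric is
\[
2|w-w'|(1+|w|^2)^{-1/2}(1+|w'|^2)^{-1/2},
\]
from which one sees that the linear map $A$ is deformable through $(1-\tau)I+\tau A$. So we may assume $D\phi(0)=I$.

Put $\psi_\tau(w)=w+\tau\chi(2-|w|/r)(\phi(w)-w)$. For $r=1/P$, Taylor's theorem gives $\|D\psi_\tau-I\|\le1/2$. Hence $\psi_1$ is deformable, and $\psi_1^{-1}\phi$ is the identity on $\{|w|\le r\}$.

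In the coordinate $x=w/|w|^2$, the map $\psi_1^{-1}\phi$ is a $P$-bi-Lipschitz map $x\mapsto x+k(x)$ of $\R^m$, with $k=0$ for $|x|\ge1/r$. The maps $x\mapsto x+\tau k(x/\tau)$, $0<\tau\le1$, have the same bi-Lipschitz constants, are supported in the same ball, and tend to the identity as $\tau\to0$. They are Lipschitz in $\tau$ with constant at most $\sup|k|+\Lip(k)/r\le P$. On that ball the Euclidean and spherical metrics agree up to a factor $P$. Hence $\psi_1^{-1}\phi$ is deformable.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Scale $V$ so that $M=1$. Then $|\theta|^2/\kappa\le V\le|\theta|^2$ and $2|\theta|/\kappa\le|\nabla V|\le2|\theta|$. So $v=\frac12\log V$ satisfies
\[
|v-\log|\theta||\le\log\kappa,\qquad 1/\kappa\le|\theta||\nabla v|\le\kappa,\qquad |\theta|^2\|\nabla^2v\|\le P .
\]
Since $\nabla^2V(0)$ is positive definite, the small level sets of $V$ are spheres. The normalized gradient flow shows that all level sets of $v$ are homeomorphic to $S^m$.

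We first replace $v$ by the smooth function $u=S_\epsilon v$, using Moser's deformation method \cite{Mo}. Differentiation under the integral gives
\[
|u-v|+|\theta||\nabla u-\nabla v|\le P\epsilon,\qquad |\theta|^2\|\nabla^2u\|\le P,
\]
with $P$ independent of $\epsilon$. Put
\[
v^\tau=(1-\tau)v+\tau u,\qquad X^\tau=(v-u)\nabla v^\tau/|\nabla v^\tau|^2,\qquad X^\tau(0)=0 .
\]
Choose $\epsilon=1/P$ so that $|u-v|\le1$, $|\theta||\nabla v^\tau|\ge1/(2\kappa)$, and $X^\tau$ is $1$-Lipschitz for $0\le\tau\le1$. The function $v^\tau$ is constant along the solutions of this time-dependent field. Its time-one map $R$ therefore satisfies $u\circ R=v$, and has distortion at most $e^2$. It suffices to find $H$ of distortion at most $P$ with $|H|=e^u$, since then $|H\circ R|^2=V$.

By \eqref{eq:moll}, facts (T1)--(T3) apply to $u_t$ and $\Sigma_t$, uniformly in $t\in\R$. Let $\delta$ be as in (T3), and let $\Phi$ be the flow of $\nabla u/|\nabla u|^2$. For $k\in\mathbb Z$, take $h_k:\Sigma_{k\delta}\to S^m$ and $E_k$ from Lemma \ref{lem:param}. After a reflection if necessary, $h_k$ preserves orientation. Define
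\begin{equation}\label{eq:trans}
G_k(x)=e^{-(k+1)\delta}\Phi_\delta(e^{k\delta}x),\qquad \phi_k=h_{k+1}\circ G_k\circ h_k^{-1}.
\end{equation}
The map $\phi_k$ preserves orientation and is $P$-bi-Lipschitz. Its second derivatives are bounded by $P$ outside $h_k(E_k\cup G_k^{-1}E_{k+1})$. When $m=2$, the $r$-neighborhood of this set has area at most $Pr$ for $r\le1$, so the set misses a ball of radius $1/P$. When $m=1$ it is empty. Lemma \ref{lem:alex} thus provides a deformation $\phi_{k,\tau}$ from the identity to $\phi_k$.

Set $H(0)=0$ and
\begin{equation}\label{eq:H}
H\bigl(\Phi_\tau(e^{k\delta}x)\bigr)=e^{k\delta+\tau}\,\phi_{k,\tau/\delta}(h_k(x)),\qquad x\in\Sigma_{k\delta},\quad0\le\tau\le\delta .
\end{equation}
By \eqref{eq:trans}, adjacent formulas agree on their common boundary. So $H$ is a homeomorphism with $|H|=e^u$. After division by $e^{k\delta}$, both the argument and the value in \eqref{eq:H} are $P$-bi-Lipschitz functions of $(x,\tau)$, uniformly in $k$. Hence $H$ and $H^{-1}$ multiply lengths of paths in $\R^d\setminus\{0\}$ by at most $P$. Both are therefore globally $P$-Lipschitz.
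\end{proof}

\subsection{Proof of Theorem \ref{thm:high}}

\begin{proof}
\textbf{Step 1: A doubling flow.} Nothing in this step depends on $n$. Since $m\ge3$, we can take a round circle $\Gamma_0\subset\R^3\subset\R^m\subset S^m$ with a closed tubular neighborhood $T\cong S^1\times D^{m-1}$. Let $\omega$ be a smooth closed one-form on $T$ with $\int_{\Gamma_0}\omega=1$.

A $(2,1)$ torus curve close to $\Gamma_0$ runs twice along $T$ and is unknotted. Shrink $T$ into a thin neighborhood of $\Gamma_0$, and then carry $\Gamma_0$ onto this curve by an ambient isotopy. We obtain a smooth isotopy $\psi_\tau$ of $S^m$, stationary near $\tau=0$ and $\tau=1$, with $\psi_0=\id$. Its final map $\psi=\psi_1$ satisfies
\begin{equation}\label{eq:double}
\psi(T)\subset\operatorname{int}T,\qquad \int_{\psi(\ell)}\omega=2\int_\ell\omega\quad\text{for every loop }\ell\text{ in }T .
\end{equation}

Use coordinates $(y,z)$ on $S^m\times\R$. Let $X$ be the vector field with integral curves $\tau\mapsto(\psi_\tau(y),k-\tau)$, where $k\in\mathbb Z$ and $0\le\tau\le1$. It is smooth and periodic in $z$, and $Xz=-1$.

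Choose a smooth $b:S^m\to[0,1]$, supported in $\operatorname{int}T$ and equal to $1$ on $\psi(T)$. Then $b\circ\psi\ge b$. Define
\[
\beta(\psi_\tau(y),k-\tau)=(1-\chi(\tau))\,b(y)+\chi(\tau)\,b(\psi(y)).
\]
Near every integer height, $\beta(y,z)=b(y)$. So $\beta$ is smooth and periodic, with $0\le\beta\le1$ and $X\beta\ge0$.

\medskip
\textbf{Step 2: The Lyapunov function.} Put
\[
U(y,z)=z+2n\,\chi(z+1)\bigl[1-\beta(y,z)\chi(n+1-z)\bigr].
\]
Both $\chi(z+1)$ and the bracket are nonnegative and nonincreasing along $X$. Therefore $XU\le-1$. Also $z\le U\le z+2n$, with $U=z$ for $z\le-1$ and $U=z+2n$ for $z\ge n+1$.

Identify the cylinder with $\R^d\setminus\{0\}$ by $\theta=e^{z/(4n)}y$. The region $-1\le z\le n+1$ then lies inside the shell $\{1/2<|\theta|<2\}$. Set
\[
u=U/(4n),\qquad V=e^{2u},\qquad V(0)=0 .
\]
We have $|\theta|^2\le V\le e|\theta|^2$, with equality on the left for $z\le-1$ and on the right for $z\ge n+1$. On the shell $u$ is tame, and $|\nabla u|\ge1/P$ because $Xu\le-1/(4n)$. Thus $V$ is smooth and $\|\nabla^2V\|\le P$ everywhere. The field $Z=\nabla u/|\nabla u|^2$ is tame on the shell, and equals $\theta$ for $z\le-1$ and for $z\ge n+1$. Its flow $\Phi$ shows that every level set of $u$ is diffeomorphic to $S^m$.

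\medskip
\textbf{Step 3: A loop that is hard to fill.} Let $\Gamma$ be the loop $\psi(\Gamma_0)\times\{n\}$. As a curve in $\R^d$ it is $e^{1/4}\psi(\Gamma_0)$, which does not depend on $n$. On $\Gamma$ we have $\beta=1$, and hence $u=1/4$. Let
\[
\Omega=\{u<1/2\}\cup\{0\}.
\]
This open set contains a $1/P$-neighborhood of $\Gamma$.

For $z\ge0$, let $(q(y,z),0)$ be the point where the $X$-orbit of $(y,z)$ reaches height zero. If also $(y,z)\in\Omega$, then $\beta(y,z)>0$, since otherwise $U=z+2n\ge2n$. As $\beta$ is nondecreasing along $X$, it follows that $b(q(y,z))>0$, so $q(y,z)\in\operatorname{int}T$. Therefore
\[
\eta=\chi(z)\,q^*\omega,
\]
extended by zero to $\{z\le0\}$ and the origin, is a smooth one-form on $\Omega$. Its differential $\chi'(z)\,dz\wedge q^*\omega$ is supported in $0\le z\le1$, where $q$ does not depend on $n$. At height $n$ we have $q=\psi^n$. With \eqref{eq:double}, this gives
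\begin{equation}\label{eq:form}
\|d\eta\|\le Cn\ \text{ on }\Omega,\qquad \int_\Gamma\eta=2^{n+1}.
\end{equation}
Here the norm is Euclidean, and the factor $n$ comes from $z=4n\log|\theta|$.

\medskip
\textbf{Step 4: The vector field.} The level set $\Sigma=\{u=1/3\}$ lies in $-1<z<n+1$. Take $\delta=1/P$, less than $1/12$, as in (T3). Use $(p,\tau)\in\Sigma\times[0,\delta]$ as coordinates for the point $\Phi_{-\tau}(p)$. In this collar $u=1/3-\tau$ and $-Z=\partial_\tau$.

By (T1), $\Sigma$ is covered by $J\le P$ sets $B_j=\{|w|<r\}$, each in a chart $w$ defined for $|w|<3r$, where $r=1/P$. Let $Y_j$ be the field on $\Sigma$ that equals $-\chi(2-|w|/r)\,w$ in the $j$th chart and vanishes elsewhere. It is tame, and its time-$n$ flow acts on $B_j$ by $w\mapsto e^{-n}w$.

Divide $[0,\delta]$ into $J^2$ equal intervals $[\tau_i,\tau_{i+1}]$. Label them $1,\dots,J,1,\dots,J,\dots$, in $J$ rounds, and let $j(i)$ be the label of the $i$th interval. On that interval choose a tame bump function $a_i(\tau)$ that vanishes near the endpoints and equals $n$ at the midpoint. Define
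\[
f=\partial_\tau+a_i'(\tau)\,Y_{j(i)}(p)\quad\text{for }\tau_i\le\tau\le\tau_{i+1},
\]
and put $f=-Z$ outside the collar, with $f(0)=0$. This field is smooth, is tame on the shell, and equals $-\theta$ outside it. Since each $Y_j$ is tangent to the level sets, $\dot u=-1$. Properties 1--3 follow.

An orbit that enters the $i$th interval at $(p,\tau_i)$ is afterwards at
\[
\bigl(\exp(a_i(\tau)Y_{j(i)})\,p,\ \tau\bigr).
\]
It thus leaves at $(p,\tau_{i+1})$. At the midpoint, any two orbits that entered through $B_{j(i)}$ are within distance $Pe^{-n}$ of each other.

\medskip
\textbf{Step 5: Every passifying map nearly respects $\Sigma$.} Let $H$ be passifying, with distortion $\Lambda$. Multiply it by a constant so that $\Lip(H)=1$ and $\Lip(H^{-1})=\Lambda$. Let $W_i(p)$ be the value of $|H|$ at $(p,\tau_i)$. Since $|H|$ is $1$-Lipschitz and nonincreasing along orbits, Step 4 gives
\[
W_{i+1}(p)\le W_i(p)\quad(p\in\Sigma),\qquad
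W_{i+1}(p')\le W_i(p)+Pe^{-n}\quad(p,p'\in B_{j(i)}).
\]
As $\Sigma$ is connected, any two of its points are joined by a chain of at most $J$ links, each link being a pair of points in a common $B_j$. Using one round for each link, we obtain
\[
\max_\Sigma W_{J^2}\le R+Pe^{-n},\qquad\text{where } R:=\min_\Sigma|H|>0 .
\]
Every point of $\Gamma$ lies on the forward orbit of a point with $u=1/3-\delta$. Hence
\begin{equation}\label{eq:rigid}
|H|\le R+Pe^{-n}\quad\text{on }\Gamma .
\end{equation}

\medskip
\textbf{Step 6: The lower bound.} Parametrize $\Gamma$ by $\vartheta\in S^1$, independently of $n$. In polar coordinates on the unit disc, define
\[
F(\rho,\vartheta)=H^{-1}\bigl(\rho\,H(\Gamma(\vartheta))\bigr).
\]
This is a $C\Lambda$-Lipschitz disc with boundary $\Gamma$.

The set $H^{-1}(\{|y|<R\})$ is connected, contains the origin and misses $\Sigma$, so it lies in $\Omega$. Thus $F(\rho,\vartheta)\in\Omega$ whenever $\rho|H(\Gamma(\vartheta))|<R$. At every other point, \eqref{eq:rigid} gives $(1-\rho)|H(\Gamma(\vartheta))|\le Pe^{-n}$, so that $F(\rho,\vartheta)$ is within $\Lambda Pe^{-n}$ of $\Gamma$.

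It follows that either $\Lambda\ge e^n/P$, or the whole disc lies in $\Omega$. In the second case, Stokes' theorem for Lipschitz maps and \eqref{eq:form} give
\[
2^{n+1}=\int F^*d\eta\le Cn\Lambda^2 .
\]
In both cases $\Lambda\ge2^{n/4}/C$, with $C$ depending only on $d$. Running the construction with $2n$ in place of $n$ gives property 4 and keeps properties 1--3.

Finally, the condition number is at most $n^{C'}$ for some $C'=C'(d)$. Taking $n=\lfloor\kappa^{1/C'}\rfloor$ proves the bound on $\D_d(\kappa)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:smooth}}

Constants may now depend on $f$ and $\lambda$. Call a family of smooth maps on $S^m$ \emph{bounded} if the derivatives of each order are uniformly bounded and the least singular values of the differentials are bounded away from zero.

\begin{lemma}\label{lem:compact}
A bounded family of diffeomorphisms of $S^m$ meets finitely many isotopy classes. Those members that are isotopic to the identity can be joined to it by isotopies, stationary near their ends, that form a bounded family with uniform bounds also on all derivatives involving time.
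\end{lemma}

\begin{proof}
By the Arzel\`a--Ascoli theorem there is a finite subfamily with the following property: for each member $\phi$, some $\phi'$ in the subfamily makes $\zeta=(\phi')^{-1}\phi$ as $C^1$-close to the identity as we prescribe. Normalizing $(1-\chi(\tau))p+\chi(\tau)\zeta(p)$ to unit length and applying $\phi'$ gives an isotopy from $\phi'$ to $\phi$ with uniform bounds. Precede it by one fixed isotopy for each $\phi'$ in the identity class.
\end{proof}

\begin{proof}[Proof of part 1]
We first construct a smooth function $u$ on $\R^d\setminus\{0\}$ with $\dot u\le-\lambda$ such that
\begin{equation}\label{eq:symbol}
u-\log|\theta|\ \text{ and }\ |\theta|^j\|D^ju\|\ \text{ are bounded, for each }j\ge1 .
\end{equation}
Fix $\lambda<\lambda''<\lambda'<\gamma$, and take the function of Yoshizawa type (see \cite{Ke})
\[
W(\theta)=\sup_{t\ge0}e^{\lambda't}|s(t,\theta)| .
\]
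By (F3), the supremum can be restricted to $t\le(\log\mu)/(\gamma-\lambda')$, so $W$ is globally Lipschitz. Also $|\theta|\le W\le\mu|\theta|$ and $W(s(t,\theta))\le e^{-\lambda't}W(\theta)$. Thus $\langle\nabla\log W,f\rangle\le-\lambda'$ almost everywhere.

Put $v=S_\epsilon\log W$, which satisfies \eqref{eq:symbol} by \eqref{eq:moll}. The derivative of $\theta'=\theta+\epsilon|\theta|w$ along $f(\theta)$ differs from $f(\theta')$ by at most $2\epsilon L|\theta|$. Hence $\dot v\le-\lambda'+O(\epsilon)\le-\lambda''$ for small $\epsilon$.

Let $A=Df(0)$. Since $s(t,r\theta)/r\to e^{tA}\theta$ as $r\to0$, we have $\|e^{tA}\|\le\mu e^{-\gamma t}$. The Lyapunov equation for $A+\lambda'I$ gives a positive definite $B$ with $\langle B\theta,BA\theta\rangle\le-\lambda'|B\theta|^2$. So $v_*=\log|B\theta|$ satisfies $\dot v_*\le-\lambda''$ on some set $0<|\theta|\le r_0$. Define
\[
u=v_*+\chi\bigl(1+\epsilon'\log(|\theta|/r_0)\bigr)(v-v_*).
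\]
The difference $v-v_*$ is bounded, and $\log|\theta|$ changes at rate at most $L$ along the flow. Hence $\dot u\le-\lambda''+O(\epsilon')\le-\lambda$ for small $\epsilon'$. This $u$ satisfies \eqref{eq:symbol} and $|\theta||\nabla u|\ge\lambda/L$. After adding a constant to $u$ and rescaling $B$, we may assume that $u=\log|B\theta|$ wherever either side is at most $2$.

Put $Z=(1-\chi(u-1))\,\theta+\chi(u-1)\nabla u/|\nabla u|^2$, so that $Zu=1$. Let $\Phi$ be its flow. It shows that each $\Sigma_k$, $k=0,1,2,\dots$, is diffeomorphic to the ellipsoid $\Sigma_0$.

The sets $\Sigma_k$ lie in a fixed compact shell. On a larger shell, the functions $u_k$ have uniformly bounded derivatives of each order, and gradients bounded away from zero. By the Arzel\`a--Ascoli and implicit function theorems, each $\Sigma_k$ is a normal graph, with uniform bounds, over one of finitely many of them. So there are orientation-preserving diffeomorphisms $h_k:\Sigma_k\to S^m$ whose inverses form a bounded family. Take $h_0=B|_{\Sigma_0}$.

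Define $\phi_k$ by \eqref{eq:trans} with $\delta=1$. These maps form a bounded family. By Lemma \ref{lem:compact}, their classes generate a finitely generated subgroup of $\G_m$. This subgroup is abelian, and it is a torsion group by Theorem \ref{thm:top} or by hypothesis. It is therefore finite.

Fix one representative of each of its elements, using the identity for the trivial class. Let $\zeta_k$ be the representative of $[\phi_{k-1}\cdots\phi_0]$, with $\zeta_0=\id$, and replace $h_k$ by $\zeta_k^{-1}h_k$. The families remain bounded, because only finitely many maps $\zeta_k$ occur. The new transition maps $\zeta_{k+1}^{-1}\phi_k\zeta_k$ are all isotopic to the identity.

Take their isotopies from Lemma \ref{lem:compact}. Define $H$ by \eqref{eq:H} on $\{u\ge0\}$, and by $H(\theta)=B\theta$ elsewhere. For small $\tau$ of either sign, $H(\Phi_\tau(e^kx))=e^{k+\tau}h_k(x)$. So $H$ is a smooth diffeomorphism. On $\{0\le u_k\le1\}$, the maps $x\mapsto e^{-k}H(e^kx)$ and their inverses have derivatives of each order bounded uniformly in $k$. Thus $H$ is admissible. Finally $|H|=e^u$, which gives $\langle y,g(y)\rangle=\dot u\,|y|^2\le-\lambda|y|^2$.
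\end{proof}

\begin{proof}[Proof of part 2]
Let $[\phi]\in\G_4$ have infinite order, and let $\Psi$ be the diffeomorphism of $S^4\times[0,1]$ given by Theorem \ref{thm:top}. Define a diffeomorphism $\Theta$ of $S^4\times\R$ to be the identity on $S^4\times(-\infty,0]$, and
\[
\Theta(p,k+\tau)=\Psi(\phi^k(p),\tau)+(0,k),\qquad k=0,1,\dots,\quad0\le\tau\le1 .
\]
Identify the target with $\R^5\setminus\{0\}$ by $\theta=e^zy$. Let $f=-\Theta_*\partial_\tau$, and let $u$ be the second component of $\Theta^{-1}$. For $|\theta|\le1$ we have $f=-\theta$ and $u=\log|\theta|$. For $|\theta|\ge1$ we have $f(e\theta)=ef(\theta)$ and $u(e\theta)=u(\theta)+1$. Hence (F2$'$), (F4) and \eqref{eq:symbol} hold, and (F3) follows from $\dot u=-1$.

Suppose $H$ is admissible and passifying. After a reflection, it preserves orientation. Put $w=(1-\epsilon)\log|H|+\epsilon u$. Then $\dot w\le-\epsilon$, and $w-u$ is bounded. For small $\epsilon$ we also have $\langle y,\nabla(w\circ H^{-1})(y)\rangle\ge1/2$. Consequently, each nonzero orbit meets $\{w=t\}$ exactly once, transversally, and $H/|H|$ maps $\{w=t\}$ diffeomorphically onto $S^4$.

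Let $Q_t(p)$ be the value of $H/|H|$ at the point where the orbit $\Theta(p,\cdot)$ meets $\{w=t\}$. The maps $Q_t$ form an isotopy of $S^4$. Since $\Theta(\phi^{-k}(y),k)=(y,k)$, the map $Q_k\circ\phi^{-k}$ is obtained by starting at $e^ky$, following the flow to $\{w=k\}$, and applying $H/|H|$. The time required is bounded independently of $k$. After rescaling by $e^{-k}$, all derivative bounds and both transversality bounds are also independent of $k$.

So $\{Q_k\circ\phi^{-k}\}_{k\ge0}$ is a bounded family. Its classes $[Q_0][\phi]^{-k}$ are pairwise distinct, which contradicts Lemma \ref{lem:compact}.
\end{proof}

\section{Examples}\label{sec:ex}

\begin{example}
Some power of $\kappa$ is needed in Theorem \ref{thm:low}. A passifying map of distortion $\Lambda$ forces $|s(t,\theta)|\le\Lambda|\theta|$ for $t\ge0$. Consider
\[
f(\theta)=(-\theta_1+n\theta_2,\,-\theta_2),\qquad V(\theta)=\theta_1^2+n^2\theta_2^2 .
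\]
Here $\dot V\le-V$ and $\kappa\le4n^3$. The orbit of $(0,1)$ has first coordinate $n/e$ at time one, so $\D(f)\ge n/e$. A third coordinate with $\dot\theta_3=-\theta_3$ can be added. Hence $\log\D_d(\kappa)$ has exact order $\log\kappa$ for $d=2,3$.
\end{example}

\begin{example}
The systems of Theorem \ref{thm:high} are not exponentially hard for SA. Under (N1) and (N2), the Taylor expansion used in \cite{Vid} gives
\[
E(V(\theta_{t+1})\mid\mathcal F_t)\le\bigl[1-2\alpha_t+M(L^2+\sigma^2)\alpha_t^2\bigr]V(\theta_t)+M\sigma^2\alpha_t^2,
\]
with all constants polynomial in $n$. The limit field of \cite{BM} is $-\theta$. The exponential cost appears only when one insists on reducing the system to a passive one.
\end{example}

\begin{example}
The lower bound depends on $H$ being a change of coordinates in the same space. Under (V), define $E:\R^d\to\R^{d+1}$ by
\[
E(\theta)=\Bigl(\sqrt{a/2}\;\theta,\ \sqrt{V(\theta)-a|\theta|^2/2}\Bigr).
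\]
Then $|E|^2=V$, and the last component has Lipschitz constant at most $3M/\sqrt{2a}$. So $E$ is an embedding with distortion at most $1+3\kappa$, in every dimension. Its image need not contain the cone used in Step 6 of the proof of Theorem \ref{thm:high}.
\end{example}

\section{Conclusions and Future Work}\label{sec:conc}

For exponentially stable systems in dimensions two and three, a Lyapunov function with a bounded Hessian can be converted into passivity at polynomial cost. From dimension four on, this fails even for smooth systems that are linear outside a fixed shell. If the cost is ignored, the conversion can be made while preserving all the assumptions of \cite{Vid} on $f$, except possibly in dimension five.

Several points remain open. We have not optimized any exponent, and we have proved no matching upper bound for $\D_d(\kappa)$ when $d\ge4$. We do not know whether, for $d=3$, a single map can have both the polynomial distortion of Theorem \ref{thm:low} and the smoothness of Theorem \ref{thm:smooth}. Finally, Theorem \ref{thm:smooth} reduces the five-dimensional case to the question of whether $\G_4$ is a torsion group, which we do not decide; see \cite{KPT} for recent work on diffeomorphisms of $S^4$.

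\end{document}
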